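# Learning to Broadcast Over Unknown Erasure Channels: The Query–Regret Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter has $T$ channel uses in which to send private data to a fixed number $K\ge2$ of receivers over independent binary erasure channels. The erasure probabilities are unknown, but bounded away from $0$ and $1$. At most $q$ times, at moments chosen from the earlier answers, the transmitter may ask the receivers to announce their empirical erasure rates publicly. Regret is the shortfall of the expected number of decoded bits from $T$ times the capacity of the best receiver. We determine how the minimax regret over all codes depends on $q$.

(i) For fixed $q$, it is $T^{1/(2-2^{-q})}$ up to a factor $O(\sqrt{\log T})$.

(ii) Regret $\sqrt T$ takes $(1+o(1))\log_2\log T$ queries.

(iii) For $0<\alpha<\frac12$, regret $T^\alpha$ takes $(1-2\alpha+o(1))\log T/\log\log T$ queries.

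(iv) For a large enough constant $C$ and $C\log T\le q\le T$, the minimax regret is negative and of order $q$.

Time division cannot go below order $\sqrt T$ with any number of queries. The last two regimes arise because network coding based on past erasure counts can repay the cost of learning.

## I. Introduction

On an erasure channel, a receiver can summarize a long stretch of transmissions by one number, the fraction that it lost. Balasundaram and Jagannathan [1] asked how well a transmitter can do when this is its only feedback, it can be requested only $q$ times, and the erasure probability is unknown. For one receiver, and under a step-function approximation of the block error, they obtained regret $O(T^{2/3})$ with one query and $O(\sqrt T)$ with $O(\log T)$ queries. They left open the tradeoff between queries and regret, and proposed multi-user versions of the problem.

We determine this tradeoff for the broadcast version, with any fixed number $K\ge2$ of receivers. The goal is to deliver as many private bits as possible in total. The benchmark is an oracle that knows the channel and serves the best receiver at capacity. Throughout, the erasure probabilities are bounded away from $0$ and $1$, the answers are public, and the query times do not depend on the messages.

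The transmitter must now learn whom to serve, as well as the rate. If each slot is given to one receiver, this is a problem of prediction with expert advice, and the regret is $\Omega(\sqrt T)$ even with feedback after every slot. A general code, however, can mix several messages in one slot and decide later whom that slot will benefit. Lower bounds from online learning therefore do not apply directly. The table shows the frontier for general codes.

| Number of queries | Minimax regret |
|---|---|
| fixed $q$ | $T^{1/(2-2^{-q})}$, up to a factor $O(\sqrt{\log T})$ |
| $(1+o(1))\log_2\log T$ | reaches $\sqrt T$ |
| $a\log T/\log\log T$, $0<a<1$ | $T^{(1-a)/2+o(1)}$ |
| $a\log T/\log\log T$, $a>1$ | at most $O(\log T)$ |
| $C\log T\le q\le T$ | $-\Theta(q)$ |

The scale $\log T/\log\log T$ has a simple explanation. Let $\Delta$ be the gap between the two best receivers. Learning with windows that grow by a factor $\Lambda$ loses about $\Lambda/\Delta$ bits. Once $\Delta$ has been estimated, one further query can earn a coding gain of order $1/\Delta$ bits, and no code earns more. The unknown gap cancels, so $q$ queries can pay for a growth factor of about $q$. A regret allowance $R$ covers the first $R^2$ slots, which leads to $q^q\approx T/R^2$.

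**Related Work.** The exponent $1/(2-2^{-q})$ and its grid come from batched bandits [2], where lower bounds for adaptive grids were proved in [3]. That $O(\log\log T)$ stages suffice for square-root regret was observed in [4], [2]. These results concern policies that select one arm per slot.

The capacity of broadcast erasure channels with known statistics and per-slot acknowledgments is studied in [5]–[7]. One phase of our strategy uses the XOR retransmission of [5]. Sending a mixture and resolving it after delayed feedback is an idea from [8]. Limited feedback on known broadcast channels is treated in [9]–[11]. Our converse changes the correlation between receivers, as in [10], and then follows the argument for erasure broadcast channels without feedback [12].

For one receiver, see [13] for coding with bandit channel selection, [14] for few feedback instants, and [15] for messages whose length is decided during transmission. To our knowledge, the query–regret tradeoff for broadcast codes has not been determined before.

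**Organization of the Paper.** Section II sets up the problem. Section III describes two strategies, states two converse results, and combines them in Theorem 3.5, the main result. Section IV concludes. The proofs are in the Appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

In slot $t\in\{1,\dots,T\}$, the transmitter sends a bit $X_t$. Receiver $k$ observes $X_t$ if $\chi_{k,t}=1$, and an erasure otherwise. The $\chi_{k,t}$ are independent Bernoulli variables with means $p_k=1-\delta_k$. We write $Y_k$ for the output sequence of receiver $k$, and $S_k(\mathcal T)=\sum_{t\in\mathcal T}\chi_{k,t}$ for its count in an interval $\mathcal T$.

Fix $K\ge2$ and $\delta_0\in(0,\frac14]$. A *channel* is a vector $\mathbf p\in[\delta_0,1-\delta_0]^K$. Let $p^*=\max_kp_k$ and $\Delta_k=p^*-p_k$. Let $\Delta\ge0$ be the difference between the two largest entries of $\mathbf p$. We use the convention $1/0=\infty$.

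Information is measured in bits, and $\log$ is the natural logarithm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\delta_0$ and may change from line to line. The horizon $T$ is always sufficiently large.

### B. Preliminaries on Counts and Random Parities

Let $\lambda=\lceil3\log T\rceil$, and let $\mathcal G$ be the event that
$$\big|S_k(\mathcal T)-p_k|\mathcal T|\big|\le\sqrt{\lambda|\mathcal T|}\quad\text{for every receiver }k\text{ and interval }\mathcal T.\tag{1}$$
Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le2KT^{-4}$.

A *random parity* of a bit string is its inner product over $\mathbb F_2$ with a fresh uniform vector known to all terminals. Suppose that a receiver lacks $d$ bits of the string and holds $d+\lambda$ random parities. By a union bound, it fails to recover the string with probability at most $2^{-\lambda}\le T^{-2.07}$.

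**Theorem 2.1** (Han [16])**.** *For discrete random variables $\xi_1,\dots,\xi_\ell$, let $g(s)$ be the joint entropy of $s$ of them, averaged over all subsets of size $s$. Then $g(s)/s$ is nonincreasing in $s\ge1$.*

By averaging, the same holds for conditional entropies.

### C. Problem Formulation

Receiver $k$ wants a stream $W_k$ of fair bits. All terminals share a random variable $U$. The streams, $U$, and the erasures are independent.

A *query at time $t$* takes place after slot $t$. It announces the empirical erasure rates of all $K$ receivers over slots $1,\dots,t$ to all terminals. It does not reveal the positions of the erasures.

**Definition 1** (Strategy)**.** A strategy with $q$ queries does not depend on $\mathbf p$ and obeys the following rules.

- It makes at most $q$ queries. The time of each is a function of $U$ and the earlier answers.
- Each $X_t$ is an arbitrary function of the streams, $U$, and the answers obtained before slot $t$.
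- The message lengths $N_1,\dots,N_K$ are functions of $U$ and the answers.
- Receiver $k$ estimates the first $N_k$ bits of $W_k$ from $Y_k$, $U$, and the answers.

The queries cut the horizon into at most $q+1$ *windows*. We write $S_{k,i}$ for the count of receiver $k$ in window $i$.

**Definition 2** (Regret)**.** The expected number of decoded bits and the regret are
$$\mathcal N=\sum_k\mathbb E\big[N_k\mathbf 1\{\text{receiver }k\text{ decodes all }N_k\text{ bits correctly}\}\big],\qquad\mathcal R(\mathbf p)=Tp^*-\mathcal N .$$
The minimax regret $\mathcal R^*(T,q)$ is the infimum of $\sup_{\mathbf p}\mathcal R(\mathbf p)$ over strategies with $q$ queries. We write $q^*(T,R)$ for the least $q$ such that some strategy with $q$ queries has regret at most $R$ on every channel.

### D. Choice of the Oracle

As in [1], the oracle knows the channel and uses no feedback. Its sum capacity is $p^*$ [12]. Unlike [1], we credit it with the full $Tp^*$ bits, without a finite-blocklength penalty. This is also the usual best-expert benchmark.

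Call a strategy *time-division* if each $X_t$ depends on only one stream, selected using $U$ and the answers. Every such strategy has worst-case regret at least $c\sqrt T$, whatever $q$ is. We recall the short argument at the end of Appendix D.

## III. Transmission Strategies and Analyses

### A. Batched Follow-the-Leader

The *leader* at time $t$ is the receiver with the smallest empirical erasure rate. All ties are broken by index. Put
$$\alpha_q=\frac1{2-2^{-q}},\qquad A=T^{\alpha_q},\qquad t_j=\big\lceil A^{2-2^{1-j}}\big\rceil\quad(1\le j\le q+1),$$
so that $t_{q+1}=T$. The strategy queries at $t_1,\dots,t_q$ and sends no data in the first window. In each later window, of length $\ell$, it serves the current leader. If the leader's empirical reception rate is $\hat p$, it sends random parities of $\max(0,\lfloor\hat p\ell-4A\sqrt\lambda-\lambda\rfloor)$ new bits.

**Theorem 3.1.** *For fixed $q$, this strategy has regret at most $C(q+1)T^{\alpha_q}\sqrt{\log T}$ on every channel.*

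### B. Learn–Mix–Resolve

This strategy has three integer parameters: a regret allowance $A$, a growth factor $\Lambda$, and a number $h$ of slots with per-slot feedback. Put $n=\lfloor\delta_0T/40\rfloor$ and $r=r_0\Lambda$. The integer $r_0$ and a constant $\beta\in(0,1]$ depend only on $K$ and $\delta_0$, and are fixed in Appendix B.

**Phase 1 (learn).** Query at the times
$$t_1=A,\qquad t_{j+1}=\min\big(n,\ \lceil A\sqrt{t_j}\rceil+\Lambda t_j\big),$$
until time $n$ is reached. In each window, send new uncoded bits to the current leader, or to receiver 1 in the first window. Let $\hat p_k$ be the empirical reception rates at time $n$. Let $u$ and $v$ be the best and second-best receivers by this measure, and put $\hat\Delta=\hat p_u-\hat p_v$.

**Phase 2 (mix).** Use $r$ windows of length
$$\ell=\big\lfloor\min(\beta/\hat\Delta^2,\ n/r)\big\rfloor .$$
In each, send the bitwise XOR of $\ell$ new bits for $u$ and $\ell$ new bits for $v$, and then query. Of these two receivers, the one with the larger count is the *winner* of the window, and the other is the *loser*. The phase is empty if $\ell=0$.

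**Phase 3 (mix slot by slot).** For $h$ slots, query after every slot. Each of $u$ and $v$ has one current bit, which is replaced by a new one when it is delivered. Call a current bit *overheard* if the other receiver knows it. If both current bits are overheard, send their XOR. Otherwise, send one that is not overheard. This phase is needed only for part (c) of Theorem 3.5.

**Phase 4 (resolve).** Using random parities, deliver the losers' $r\ell$ bits from Phase 2 to both $u$ and $v$. Each loser then has its whole block. Each winner can cancel the loser's bits from the symbols that it received.

Receiver $k$ still lacks some number $d_k$ of the bits drawn from its stream so far. The transmitter knows $d_k$ from the counts. It repairs each receiver in turn, again with random parities.

**Phase 5 (transmit).** Use the remaining slots to send new data to $u$.

Phases 4 and 5 use a few rapidly shrinking windows, specified in Appendix B, to keep their coding overhead at $O(A)$.

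The gain comes from Phase 2, where a window yields the larger of two counts. It exceeds the count of $u$ by order $\sqrt\ell$ on average. Resolving all $r$ windows together costs only $O(r\ell(\Delta_u+\Delta_v)+\sqrt{r\ell}+A)$ relative to the oracle.

**Theorem 3.2.** *Let $C\log T\le A\le\sqrt T$, $2\le\Lambda\le A$, and $0\le h\le n$. On every channel, Learn–Mix–Resolve has error probability at most $T^{-2}$ and regret*
$$\mathcal R(\mathbf p)\le CA-ch-c\min\big(\Lambda/\Delta,\sqrt{\Lambda T}\big).\tag{2}$$
*Its number of queries is at most*
$$\log_2\log T+\frac{\log(T/A^2)}{\log\Lambda}+h+C(\Lambda+s),\tag{3}$$
*where $s=1$ if $A\ge T^{1/4}$, and $s=\log\log T$ otherwise.*

### C. Limits for Arbitrary Codes

Let $\Omega$ consist of $U$ and all the $\chi_{k,t}$, and let $I_k=I(W_k;Y_k\mid\Omega)$. Fano's inequality, applied for each value of $\Omega$, gives
$$\mathcal N\le\sum_kI_k+K.\tag{4}$$
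The first converse says that no code conveys more information than a scheduler that knows each window's counts in advance.

**Theorem 3.3.** *For every strategy, every channel, and all weights $w_k\ge0$,*
$$\sum_kw_kI_k\le\mathbb E\sum_i\max_kw_kS_{k,i}.$$

The second says that a strategy with small regret cannot go long without a query. Let $\mathbb P_0$ denote probability on the channel with every $p_k=\frac12$.

**Theorem 3.4.** *For each $\eta\in(0,1)$ there is $B=B(\eta,K)\ge1$ with the following property. Suppose that a strategy with $q$ queries has regret at most $R$ on every channel, where $R\ge1$. If the integers $1\le n<m\le T$ satisfy*
$$m\ge B\big(R\sqrt n+(q+1)n\big),$$
*then with $\mathbb P_0$-probability at least $1-\eta$ the strategy queries strictly between times $n$ and $m$.*

This condition has the same form as the grid in Phase 1, with $R$ in place of $A$ and $q+1$ in place of $\Lambda$.

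### D. The Frontier

**Theorem 3.5.** *Fix $K\ge2$ and $\delta_0\in(0,\frac14]$. There is a constant $C_0$ such that the following hold as $T\to\infty$.*

*(a) For each fixed $q\ge0$, with constants that may also depend on $q$,*
$$cT^{\alpha_q}\le\mathcal R^*(T,q)\le CT^{\alpha_q}\sqrt{\log T}.$$

*(b) Uniformly over $C_0\log T\le R\le\sqrt T$,*
$$q^*(T,R)=(1+o(1))\left(\log_2\log T+\frac{x}{\log(e+x)}\right),\qquad x=\log\frac T{R^2}.$$

*(c) For $C_0\log T\le q\le T$,*
$$-Cq\le\mathcal R^*(T,q)\le-cq.$$

The three middle rows of the table in Section I follow from (b), with $R=\sqrt T$, $R=T^\alpha$, and $R=C_0\log T$.

The two query budgets considered in [1] lie at opposite ends of this frontier. With one query, the exponent $\frac23$ is optimal among all codes as soon as there are two receivers. With $O(\log T)$ queries, a single strategy outperforms the oracle on every channel in the class.

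## IV. Conclusions

We have characterized the tradeoff between erasure-rate queries and regret for broadcasting to $K\ge2$ receivers. With a fixed number of queries, general codes have the same regret exponents as batched bandits. Below regret $\sqrt T$ the two problems separate, because a query also creates a coding opportunity. In that range, down to regret of order $\log T$, we obtained the number of queries with its leading constant.

Our constants depend on $K$ and $\delta_0$. We have not treated a growing number of receivers, erasure probabilities approaching $0$ or $1$, or an oracle that also receives feedback. The lower bounds use two receivers and do not address the single-receiver conjecture in [1].

## References

[1] H. Balasundaram and K. Jagannathan, "Learning to transmit over unknown erasure channels with empirical erasure rate feedback," arXiv:2507.08599, 2025.

[2] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

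[3] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[4] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Proc. NeurIPS*, 2013.

[5] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: Capacity and algorithms," in *Proc. NetCod*, 2009.

[6] C.-C. Wang, "Capacity of 1-to-K broadcast packet erasure channels with channel output feedback," arXiv:1010.2436, 2010.

[7] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," arXiv:1009.1254, 2010.

[8] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the no feedback capacity for a large class of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

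[10] A. Vahid, S.-C. Lin, and I.-H. Wang, "Erasure broadcast channels with intermittent feedback," arXiv:2005.14383, 2020.

[11] A. Vahid, "Distortion-based outer-bounds for channels with rate-limited feedback," arXiv:2105.03581, 2021.

[12] A. F. Dana and B. Hassibi, "The capacity region of multiple input erasure broadcast channels," in *Proc. IEEE ISIT*, 2005.

[13] R. C. Yavas, "Variable-length feedback coding with universal decoding and bandit channel selection," arXiv:2610.36818, 2026.

[14] J. Y. Chen, R. C. Yavas, and V. Kostina, "Variable-length codes with bursty feedback," arXiv:2306.13743, 2023.

[15] Y. Lomnitz and M. Feder, "Universal communication part I: Modulo additive channels," arXiv:1012.2751, 2010.

[16] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

## Appendix A: Proof of Theorem 3.1

The window that follows time $t_j$ has length $\ell\le t_{j+1}\le2A\sqrt{t_j}$. Also $\sqrt\ell\le\sqrt T\le A$. On $\mathcal G$, the leader's count in this window is therefore at least
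$$\hat p\ell-\ell\sqrt{\lambda/t_j}-\sqrt{\lambda\ell}\ge\hat p\ell-4A\sqrt\lambda .$$
Hence decoding of this window fails with conditional probability at most $2^{-\lambda}$.

On $\mathcal G$ we also have $\hat p\ge p^*-\sqrt{\lambda/t_j}$, so the window carries at least $p^*\ell-6A\sqrt\lambda-\lambda-1$ bits. The first window loses at most $A+1$ bits. Decoding failures and $\mathcal G^c$ contribute $o(1)$ to the regret. Summing over the windows proves the theorem. ∎

## Appendix B: Proof of Theorem 3.2

Put
$$\mu=\big(1+\sqrt{T/n}\big)^2\lambda,\qquad\nu=\lceil200\mu/\delta_0^2\rceil .$$
Both are $O(\log T)$. We choose the constant in the hypothesis so that $A\ge4\nu$. On $\mathcal G$, inequality (1) gives, for every $k$ and every interval $\mathcal T$,
$$\hat p_k\ge\delta_0/2,\qquad\big|S_k(\mathcal T)-\hat p_k|\mathcal T|\big|\le\sqrt{\mu|\mathcal T|},\tag{5}$$
$$S_k(\mathcal T)\ge\delta_0|\mathcal T|/2\quad\text{if }|\mathcal T|\ge\nu.\tag{6}$$

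Phases 1–3 take at most $3n$ slots and can always be completed. If a later instruction is undefined, or would exceed the horizon or the budget (3), the transmitter idles and declares all $N_k=0$. Steps 1–3 show that this does not happen on $\mathcal G$.

The schedule depends only on the erasures. It is therefore independent of the parity coefficients.

### Step 1: Phase 4

The routine $\mathrm{Fill}(k,d)$ sends random parities until receiver $k$ has collected at least $d$ of them. If $d\le0$ at the outset, it does nothing. Otherwise it proceeds as follows.

1. While $d>A$, use a window of length $\lfloor(d-\frac13\sqrt{\nu d})/\hat p_k\rfloor$, query, and subtract the count of receiver $k$ from $d$.
2. Use one last window of length $\lceil2A/\delta_0\rceil$, and query.

Work on $\mathcal G$. A window of the first kind has length at most $2d/\delta_0$. The error term in (5) is then at most $\frac13\sqrt{\nu d}$, so the new value of $d$ lies in $[0,\sqrt{\nu d}]$. Thus both $d$ and $\log(d/\nu)$ are at least halved. The number of these windows is at most
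$$1+\log_2\frac{\log T}{\log(A/\nu)}\le Cs.$$
By (6), the last window supplies at least $A$ symbols. In terms of the initial $d>0$, the routine therefore collects between $d$ and $d+CA$ symbols and takes at most $4d/\delta_0+CA$ slots.

To multicast the losers' bits, run $\mathrm{Fill}(u,r\ell+\lambda)$ on that string. Then run Fill for $v$ on the same string, with $d$ equal to $r\ell+\lambda$ minus the number of parities that $v$ already holds. At the end, both receivers hold at least $r\ell+\lambda$ parities, and one of them holds at most $r\ell+CA$. The multicast lasts at most
$$\tau=\lceil8r\ell/\delta_0+CA\rceil$$
slots.

For the repair, run $\mathrm{Fill}(k,d_k+\lambda)$ for each $k$, on all the bits drawn from $W_k$ so far. Since $r\ell\le n$ and $\sum_kd_k\le2n+2$, Phase 4 ends by time $3n+16n/\delta_0+CA\le T/2$.

### Step 2: Phase 5

Let $m_0\ge T/2$ be the number of remaining slots. Define $m_{j+1}=\lfloor\sqrt{\nu m_j}\rfloor$ up to the first index $J$ with $m_J\le A$. Then $1\le J\le Cs$, $m_{j+1}\le m_j/2$ for $j<J$, and $m_J\ge2\nu$.

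Window $j<J$ has length $m_j-m_{j+1}$, and window $J$ has length $m_J$. Let $V_j$ be the count of $u$ in this phase before window $j$, so that $V_0=0$ and $V_{J+1}$ is the total. In window $j$, send random parities of the first $b_j$ bits of $W_u$ not drawn in the earlier phases, where
$$b_j=V_j+\big\lceil\hat p_u(m_j-m_{j+1})+\sqrt{\mu m_j}\big\rceil\quad(j<J),\qquad b_J=b_{J-1}.$$
On $\mathcal G$, inequality (5) and the choice of $\nu$ give, for $j<J$,
$$V_{j+1}\le b_j\le V_{j+1}+2\sqrt{\mu m_j}+1\le V_{j+1}+\delta_0m_{j+1}/4.\tag{7}$$
For $j+1<J$ we have $b_{j+1}\ge V_{j+1}+\delta_0m_{j+1}/4$, so the $b_j$ are nondecreasing. By (6), $V_{J+1}\ge V_J+\delta_0m_J/2$. Together with (7), this gives
$$b_J+\lambda\le V_{J+1}\le b_J+A.\tag{8}$$

Set $b_{-1}=0$. At most $2^{b_J-b_{j-1}}$ vectors in $\mathbb F_2^{b_J}$ have their first nonzero coordinate in $(b_{j-1},b_j]$. Each parity received in windows $j,\dots,J$ vanishes on such a vector independently with probability $\frac12$. By (7) and (8), there are
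$$V_{J+1}-V_j\ge b_J-b_{j-1}+\lambda$$
of these parities. A union bound shows that $u$ recovers all $b_J$ bits except with probability $(J+1)2^{-\lambda}$.

The transmitter declares $N_k$ to be the total number of bits drawn from $W_k$. The overall error probability is at most
$$\mathbb P(\mathcal G^c)+(K+J+3)2^{-\lambda}\le T^{-2}.$$

### Step 3: The number of queries

Until the grid in Phase 1 reaches $n$, we have $t_j\ge A^{2-2^{1-j}}$ and $t_{j+1}\ge\Lambda t_j$. The grid therefore reaches $\min(n,A^2/2)$ within $\log_2\log T+2$ queries. It reaches $n$ within a further $\log(2T/A^2)/\log\Lambda+1$ queries. Phases 2 and 3 use at most $r+h$ queries, and Phases 4 and 5 use at most $Cs$. This proves (3).

### Step 4: A regret decomposition

Assign a receiver $k_t$ to every slot. In Phase 1 and during a repair, $k_t$ is the receiver being served. In all other slots, including idle ones, $k_t=u$. Since $k_t$ is determined before slot $t$,
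$$\mathbb E\sum_t\chi_{k_t,t}=Tp^*-\mathbb E\sum_t\Delta_{k_t}.\tag{9}$$
Define three random variables.

- $G$ is the sum of $(S_{v,i}-S_{u,i})^+$ over the windows of Phase 2.
- $G'$ is the number of bits delivered in Phase 3, minus the count of $u$ in that phase.
- $Z$ is the maximum of $|S_u(\mathcal T)-S_v(\mathcal T)|$ over intervals $\mathcal T$ of length at most $\tau$ that begin just after Phase 3.

On $\mathcal G$, compare the bits delivered in each phase with the corresponding part of $\sum_t\chi_{k_t,t}$. In Phase 1 they are equal. The winners' bits in Phase 2 give an excess of $G$, and Phase 3 gives an excess of $G'$. The multicast delivers the losers' $r\ell$ bits, while the count of $u$ is at most $r\ell+CA+Z$. The repairs and Phase 5 fall short by at most $CA$. Thus, on $\mathcal G$,
$$\sum_kN_k\ge\sum_t\chi_{k_t,t}+G+G'-Z-CA.\tag{10}$$

Put $\Gamma=\Delta_u+\Delta_v$. The repair of receiver $k$ takes at most $C(d_k+A)$ slots. Moreover, $d_k$ is at most the number of its slots in Phase 1, plus $r\ell+1$ if $k\in\{u,v\}$. Hence, on $\mathcal G$,
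$$\sum_t\Delta_{k_t}\le C\sum_{t\le n}\Delta_{k_t}+T\Delta_u+Cr\ell\Gamma+CA.\tag{11}$$
The right side of (10) and both sides of (11) are always $O(T)$ in absolute value, and $\sum_kN_k=O(T)$ on $\mathcal G$. Decoding failures and $\mathcal G^c$ therefore cost only $o(1)$ when we take expectations.

### Step 5: The cost of learning

Put $\Psi=\min(\Lambda/\Delta,\sqrt{\Lambda n})$, and fix $k$ with $\Delta_k>0$. Then $\Delta_k\ge\Delta$, and so
$$\min(\Lambda/\Delta_k,\ n\Delta_k)\le\Psi.$$
By Hoeffding's inequality, $k$ is the leader at time $t$ with probability at most $e^{-t\Delta_k^2/2}$. Its contribution to $\mathbb E\sum_{t\le n}\Delta_{k_t}$ is at most
$$A+\sum_{j:\,t_j<n}\Delta_k\big(2A\sqrt{t_j}+\Lambda t_j\big)e^{-t_j\Delta_k^2/2}\le C\big(A+\Lambda/\Delta_k\big).$$
Here we used that $\sum_j(\sqrt{z_j}+z_j)e^{-z_j/2}\le C$ for any positive sequence with $z_{j+1}\ge2z_j$.

The same contribution is also at most $n\Delta_k$. Finally, the contribution of $k$ to $\mathbb E[T\Delta_u]$ is at most $T\Delta_ke^{-n\Delta_k^2/2}\le C\min(1/\Delta_k,n\Delta_k)$. Summing over $k$ gives
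$$\mathbb E\Big[\sum_{t\le n}\Delta_{k_t}+T\Delta_u\Big]\le C(A+\Psi).\tag{12}$$

### Step 6: The coding gains

Let $\mathbb E_n$ denote expectation given the erasures in the first $n$ slots. These determine $u$, $v$, $\ell$, and $\tau$. Note that $|p_u-p_v|\le\Gamma$.

In a window of Phase 2, let $D$ be $S_{v,i}-S_{u,i}$ minus its mean. Then $\mathbb E_nD^2\ge\delta_0\ell$ and $\mathbb E_nD^4\le C\ell^2$. Hölder's inequality gives
$$\mathbb E_nD^+=\tfrac12\mathbb E_n|D|\ge\frac{(\mathbb E_nD^2)^{3/2}}{2(\mathbb E_nD^4)^{1/2}}\ge c_1\sqrt\ell .$$
Using this for $G$, and Doob's $L^2$ maximal inequality for $Z$, we obtain
$$\mathbb E_nG\ge c_1r\sqrt\ell-r\ell\Gamma,\qquad\mathbb E_nZ\le\tau\Gamma+2\sqrt\tau\le C\big(r\ell\Gamma+\sqrt{r\ell}+A\big).\tag{13}$$

In Phase 3, let $h_u$, $h_v$, and $h_\oplus$ be the conditional expected numbers of slots that carry a bit for $u$, a bit for $v$, and an XOR. A bit for $v$, sent alone, becomes an overheard current bit with probability $p_u\delta_v$. Such a bit is delivered in an XOR slot with probability $p_v$. There is at most one such bit at any time. The same holds with $u$ and $v$ exchanged, so
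$$0\le p_u\delta_vh_v-p_vh_\oplus\le1,\qquad0\le p_v\delta_uh_u-p_uh_\oplus\le1 .$$
These inequalities imply $h=h_u+h_v+h_\oplus\le C(h_v+1)$. The expected number of deliveries is $p_u(h_u+h_\oplus)+p_v(h_v+h_\oplus)$. Therefore
$$\mathbb E_nG'=p_vh_\oplus-(p_u-p_v)h_v\ge p_v\delta_uh_v-1\ge ch-C.\tag{14}$$

### Step 7: The gains cover the cost

Combining (9)–(14) yields
$$\mathcal R(\mathbf p)\le C_1(A+\Psi)-ch+\mathbb E\Phi,\qquad\Phi=C_1\big(r\ell\Gamma+\sqrt{r\ell}\big)-c_1r\sqrt\ell,\tag{15}$$
where the constants do not depend on $\beta$ or $r_0$.

Let $\zeta=\sqrt n\max_k|\hat p_k-p_k|$. Then
$$\mathbb E\zeta^2\le K/4,\qquad\Gamma\le\hat\Delta+4\zeta/\sqrt n,\qquad|\hat\Delta-\Delta|\le2\zeta/\sqrt n.$$
Fix $\beta$ by $\sqrt\beta=\min(1,c_1/(2C_1))$. Since $\sqrt\ell\,\hat\Delta\le\sqrt\beta$ and $r\ell\le n$,
$$\Phi\le C_1\sqrt{r\ell}\,(1+4\zeta)-\tfrac12c_1r\sqrt\ell .$$

Put $\sigma=1/(\Delta+\sqrt{r/n})$ and $\hat\sigma=1/(\hat\Delta+\sqrt{r/n})$. Both $\sigma/\hat\sigma$ and $\hat\sigma/\sigma$ are at most $1+2\zeta$. The definition of $\ell$ gives $\sqrt\beta\,\hat\sigma-1\le\sqrt\ell\le2\hat\sigma$. Consequently,
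$$\frac{\sqrt\beta\,\sigma}{1+2\zeta}-1\le\sqrt\ell\le2\sigma(1+2\zeta).$$
The bound on $\mathbb E\zeta^2$ and Jensen's inequality now give
$$\mathbb E\Phi\le C_2\sqrt r\,\sigma-c_2r\sigma+c_1r,$$
with constants independent of $r_0$. Also,
$$r\sigma\ge\tfrac12\min\big(r/\Delta,\sqrt{rn}\big)\ge\tfrac12\sqrt{r_0}\,\Psi .$$
For a sufficiently large constant $r_0$, we therefore have $\mathbb E\Phi\le-(C_1+1)\Psi+c_1r$. Substituting in (15), and using $r\le r_0A$ and $n\ge cT$, proves (2). ∎

## Appendix C: Proof of Theorem 3.3

Condition on $U$ and on all the counts $S_{k,i}$, including those of the last window. It suffices to prove the inequality under this conditioning.

The windows are now fixed, and the input sequence is a fixed function of the streams. All erasure patterns with the given counts are equally likely. Thus, independently across windows, receiver $k$ sees a uniformly random set of $S_{k,i}$ positions in window $i$.

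Each $I_k$ depends only on the law of receiver $k$'s own pattern. We may therefore couple the receivers as follows. Draw an independent uniform ordering $\Pi_i$ of the positions in each window, and give receiver $k$ the first $S_{k,i}$ positions. All information quantities below are conditioned on all these orderings.

Label the receivers so that $w_1\ge\dots\ge w_K$. Put $M_{k,i}=\max_{j\le k}S_{j,i}$, and let $O_{k,i}$ be the first $M_{k,i}$ symbols of window $i$ in the order $\Pi_i$. Define $g_{0,i}(s)=s$ and, for $k\ge1$,
$$g_{k,i}(s)=H\big(\text{first }s\text{ symbols of window }i\text{ in the order }\Pi_i\ \big|\ W_{\le k},\,O_{k,<i}\big).$$
Since $O_{k,<i}$ determines $O_{k-1,<i}$, we have $g_{k,i}\le g_{k-1,i}$. The ordering $\Pi_i$ is independent of the streams and the other orderings. Theorem 2.1 therefore shows that $g_{k,i}(s)/s$ is nonincreasing.

By the independence of the streams and the chain rule,
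$$I_k\le\sum_iI\big(W_k;O_{k,i}\mid W_{<k},O_{k,<i}\big)\le\sum_i\big[g_{k-1,i}(M_{k,i})-g_{k,i}(M_{k,i})\big].\tag{16}$$

Fix a window and drop the index $i$. Let $\theta_k=g_k(M_k)/M_k$, with $\theta_k=1$ if $k=0$ or $M_k=0$. The $M_k$ are nondecreasing. So, when $M_k>0$, the two monotonicity properties give
$$\theta_k\le g_{k-1}(M_k)/M_k\le\theta_{k-1}.$$
The bracket in (16) is thus at most $M_k(\theta_{k-1}-\theta_k)$.

The differences $\theta_{k-1}-\theta_k$ are nonnegative and sum to at most one. The window's contribution to $\sum_kw_kI_k$ is therefore at most $\max_kw_kM_k$. This equals $\max_kw_kS_k$, because the weights are nonincreasing. Summing over the windows and averaging completes the proof. ∎

## Appendix D: Proof of Theorem 3.4

Let $0<\Delta\le\frac14$. For $j\in\{1,2\}$, let $\mathbb P_j$ correspond to the channel with $p_j=\frac12$ and $p_k=\frac12-\Delta$ for all $k\ne j$. On this channel, write $\mathcal R_j$ for the regret and put $L_j=T/2-I_j\ge0$.

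### Step 1: Information withheld from the best receiver causes regret

Apply Theorem 3.3 with $w_j=1$ and all other weights equal to $1+\Delta$. For $k\ne j$, the variable $(1+\Delta)\chi_{k,t}-\chi_{j,t}$ has mean at most $-\Delta/2$ and range at most $\frac94$. By Hoeffding's lemma, its moment generating function at $\Delta/2$ is at most one.

The length of a window is fixed before the window begins. Since $z^+\le e^{\Delta z/2}/\Delta$ for all real $z$, it follows that
$$\mathbb E_j\big((1+\Delta)S_{k,i}-S_{j,i}\big)^+\le1/\Delta .$$
There are at most $q+1$ windows, so
$$I_j+(1+\Delta)\sum_{k\ne j}I_k\le\frac T2+\frac{K(q+1)}\Delta .$$
By (4), $\mathcal R_j\ge L_j-\sum_{k\ne j}I_k-K$. Hence
$$\mathcal R_j\ge\frac\Delta2L_j-\frac{2K(q+1)}\Delta.\tag{17}$$

### Step 2: An interval without queries cannot serve both receivers fully

Let $\Omega_n$ consist of $U$ and the erasures up to time $n$. Let $\mathcal E$ be the event that no query occurs strictly between $n$ and $m$. The time of the first query after $n$ is determined by $\Omega_n$, and hence so is $\mathcal E$.

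Fix a value of $\Omega_n$ in $\mathcal E$. Then $X_{n+1},\dots,X_m$ are fixed functions of the streams. Pass these bits through an erasure channel with erasure probability $\frac12$. Let $Q_j$ be the mutual information between $W_j$ and the output, conditioned on that channel's erasure pattern. As $W_1$ and $W_2$ are independent,
$$Q_1+Q_2\le(m-n)/2.$$
Define $f_j=1-2Q_j/(m-n)$ on $\mathcal E$, and $f_j=0$ elsewhere. These are functions of $\Omega_n$ with values in $[0,1]$. They do not depend on $\Delta$, and they satisfy $f_1+f_2\ge\mathbf 1_{\mathcal E}$.

Under $\mathbb P_j$ and given $\Omega_n$, the outputs of receiver $j$ in slots $n+1,\dots,m$ carry at most $(1-f_j)(m-n)/2$ bits about $W_j$ on average. By the chain rule, each of its other unerased outputs adds at most one bit. Therefore
$$L_j\ge\tfrac12(m-n)\,\mathbb E_jf_j.\tag{18}$$

### Step 3: Change of measure

The relative entropy of $\mathbb P_j$ with respect to $\mathbb P_0$, restricted to $\Omega_n$, is at most $4Kn\Delta^2$ nats. By Pinsker's inequality, the total variation distance is at most $\Delta\sqrt{2Kn}$. Take
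$$\Delta=\frac{\eta}{4\sqrt{2Kn}}.$$
Suppose that $\mathbb P_0(\mathcal E)>\eta$. Then $\mathbb E_0f_j\ge\eta/2$ for some $j\in\{1,2\}$, and so $\mathbb E_jf_j\ge\eta/4$. By (17) and (18),
$$m\le n+\frac{16}\eta\left(\frac R\Delta+\frac{2K(q+1)}{\Delta^2}\right)<B\big(R\sqrt n+(q+1)n\big)$$
for a sufficiently large $B=B(\eta,K)$. This contradicts the hypothesis on $m$. ∎

*The time-division bound of Section II-D.* Suppose that slot $t$ uses only the stream of receiver $k_t$. Given $\Omega$, the slots assigned to other receivers tell receiver $k$ nothing about $W_k$. So $I_k$ is at most its expected count in its own slots, and (4) gives
$$\mathcal R(\mathbf p)\ge\mathbb E\sum_t\Delta_{k_t}-K.$$
Under $\mathbb P_0$, some $j\in\{1,2\}$ is assigned at most half of the slots on average. With $\Delta=1/(4\sqrt{2KT})$, the total variation bound shows that it is assigned at most three quarters under $\mathbb P_j$. Hence $\mathcal R_j\ge\Delta T/4-K\ge c\sqrt T$.

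## Appendix E: Proof of Theorem 3.5

### A recursion for the lower bounds

Consider a strategy with $q$ queries and regret at most $R$ on every channel, where $R\ge1$. Fix $\eta\in(0,1)$, take $B$ from Theorem 3.4, and define
$$n_0=1,\qquad n_{j+1}=\big\lceil B\big(R\sqrt{n_j}+(q+1)n_j\big)\big\rceil .$$
If $n_J\le T$, then each of the $J$ disjoint intervals $(n_j,n_{j+1})$ with $j<J$ contains a query with $\mathbb P_0$-probability at least $1-\eta$. Taking the expected number of queries gives
$$n_J\le T\quad\Longrightarrow\quad q\ge(1-\eta)J.\tag{19}$$

Let $D\ge2B(q+2)$ and $z_j=\log(n_j/R^2)$. Then
$$z_0=-2\log R,\qquad z_{j+1}\le\log D+\max(z_j/2,\ z_j).\tag{20}$$
If $z\le a-b$ with $a,b\ge0$, then $\max(z/2,z)\le a-b/2$. Induction therefore yields
$$z_j\le j\log D-2^{1-j}\log R.\tag{21}$$

### Part (a)

The upper bound is Theorem 3.1.

For the lower bound, let $R$ be the larger of $1$ and the strategy's worst-case regret. Take $\eta=1/(q+2)$ and $D=2B(q+2)$. Since $(1-\eta)(q+1)>q$, implication (19) forces $n_{q+1}>T$. Inequality (21) with $j=q+1$ then gives
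$$R^{2-2^{-q}}>T/D^{q+1}.$$
As $D$ does not depend on $T$, the lower bound follows.

### Part (b)

Put $y=\log_2\log T$ and $F=y+x/\log(e+x)$. Since $F\ge y\to\infty$, all the estimates below are uniform in $R$. We first note that
$$y+\frac x{\log F}=(1+o(1))F.\tag{22}$$
If $x\le F$, then both $x/\log F$ and $x/\log(e+x)$ are $o(F)$. If $x>F$, then $x/\log(e+x)\le F<x$, so $\log F\sim\log(e+x)$. In either case (22) holds.

We also note that $y=o(F)$ whenever $R=O(T^{1/4})$, since then $x\ge\frac12\log T-O(1)$.

*Upper bound.* Apply Theorem 3.2 with
$$A=\lfloor R/C\rfloor,\qquad\Lambda=\lceil F/\log F\rceil,\qquad h=0,$$
where $C\ge1$ is the constant in (2). Because $F=o(\log T)$, these parameters are admissible when $C_0$ is large enough. By (2), the regret is at most $R$.

We have $\log(T/A^2)=x+O(1)$, $\log\Lambda\sim\log F$, and $\Lambda+s=o(F)$. By (3) and (22), the strategy uses at most $(1+o(1))F$ queries.

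*Lower bound.* We may assume that $q\le F$. Fix $\eta$ and take $D=2B(F+2)$, so that $\log D\sim\log F$. Put
$$j_0=\begin{cases}\max\big(0,\lfloor y-\log_2(2y\log D)\rfloor\big),&R\ge T^{1/4},\\[2pt]0,&R<T^{1/4}.\end{cases}$$
In both cases $j_0\ge y-o(F)$.

We claim that $z_{j_0}\le0$. This is clear if $j_0=0$. Otherwise,
$$2^{1-j_0}\log R\ge\frac{4y\log D}{\log T}\cdot\frac{\log T}4\ge j_0\log D,$$
and the claim follows from (21).

By (20), $z_{j_0+i}\le i\log D$ for all $i\ge0$. For $J=j_0+\lfloor x/\log D\rfloor$ we thus have $z_J\le x$, that is, $n_J\le T$. From (19) and (22),
$$q\ge(1-\eta)(1-o(1))F.$$
Since $\eta>0$ is arbitrary, part (b) follows.

### Part (c)

Inequality (17) with $\Delta=\frac14$ gives $\mathcal R^*(T,q)\ge-8K(q+1)$.

For the upper bound, apply Theorem 3.2 with the smallest admissible $A$, with $\Lambda=2$, and with $h=\lfloor\delta_0q/40\rfloor\le n$. The strategy uses at most $h+C\log T$ queries and has regret at most $C\log T-ch$. If $q\ge C_0\log T$ and $C_0$ is large enough, the first quantity is at most $q$ and the second is at most $-c'q$ for a constant $c'>0$. ∎
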